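\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{\bf{Theorem}}[section]
\newtheorem{prop}{\bf{Proposition}}[section]
\newtheorem{lem}{\bf{Lemma}}[section]
\newtheorem{assumption}{\bf{Assumption}}[section]
\newtheorem{remark}{\bf{Remark}}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}

\title{\LARGE \bf Gaussian Noise as a Mediator: Exact Nash Equilibria\\ of Signaling under Subjective Priors and Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transmitter who knows which of finitely many hypotheses is true sends one peak-limited waveform through white Gaussian noise. The receiver has different priors and costs, and neither player can commit. Every Nash outcome of this game is a communication equilibrium, that is, an outcome that a trusted mediator could sustain. We prove a converse. Suppose that the receiver's costs are generic and that some communication equilibrium has strict incentives, including a strict gain for the transmitter, under each hypothesis, over the receiver's uninformed decision. Then, at any power level and for long enough signals, exact Nash equilibria come arbitrarily close to every communication equilibrium in which these gains are nonnegative. If the uninformed decision is always the transmitter's worst, the closure of the Nash outcomes is therefore the whole polytope of communication equilibria. The receiver applies Bayes' rule to every observation, and no waveform offers the transmitter any improvement, however small.
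\end{abstract}

\section{INTRODUCTION}

How much information passes through a noisy channel when its users disagree and cannot commit? Sar{\i}ta\c{s}, Gezici and Y\"uksel \cite{SGY18,SGY19} answered this for Gaussian noise with two hypotheses, two decisions and deterministic signals. We allow any finite numbers of hypotheses and decisions, and randomized waveforms. Under the conditions of Theorem~\ref{thm:main}, the answer is a system of linear inequalities in which the channel does not appear.

\subsection{Preliminaries}

The transmitter knows the true hypothesis $\mathcal{H}_i$ and sends a measurable waveform $s$ with $|s(\tau)|^2\le P$ for $0\le\tau\le T$. The receiver observes
\begin{align*}
dY(\tau)=s(\tau)\,d\tau+\sigma\,dW(\tau),
\end{align*}
where $W$ is a standard Brownian motion and $P,\sigma>0$. He takes a decision $a$ from a finite set. The transmitter and the receiver have positive priors $\pi^t,\pi^r$ and costs $C^t_{ai},C^r_{ai}$.

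A policy of the transmitter gives a law on waveforms for each $i$. A policy of the receiver is a possibly randomized decision rule. Their \emph{outcome} is the kernel $K(a|i)=\Pr(a\mid\mathcal{H}_i)$, with rows $K_i$. Player $j\in\{t,r\}$ has Bayes risk $\sum_{i,a}\pi^j_iK(a|i)C^j_{ai}$. The policies form a {\bf Nash equilibrium} if neither player can lower his risk by changing his own policy.

Let $\cK$ be the polytope of {\bf communication equilibria} \cite{Forges,Myerson}, the kernels satisfying
\begin{align}
\sum_a C^t_{ai}\big(K(a|i)-K(a|j)\big)&\le0\quad\forall\, i,j,\label{eq:ic}\\
\sum_i\pi^r_iK(a|i)\big(C^r_{ai}-C^r_{a'i}\big)&\le0\quad\forall\, a,a'.\label{eq:ob}
\end{align}
If a mediator privately hears a report $i$ and recommends $a$ with probability $K(a|i)$, these inequalities make truthful reporting and obedience optimal. Every Nash outcome lies in $\cK$, because the transmitter can use the waveforms of another hypothesis and the receiver can relabel his decisions.

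\subsection{Related Literature}

Noise can improve on the cheap talk of \cite{CS}; an example is given in \cite[Ch.~6]{Myerson}. In the uniform-quadratic model, a suitably chosen error rate attains the best mediated payoff \cite{BBK,GHPS}. Equilibria over given noisy channels are studied in \cite{BB,HvS}, and signaling with commitment in \cite{LTT,KGY}. Vida and Forges \cite{VF} implement essentially all communication equilibria, using a correlation device and a conversation of unbounded length. Here there is no device, the noise is not designed for the game, and the receiver never speaks.

The closest technical work is on one-way cryptography. Garg et al.\ \cite{Garg} construct zero-knowledge proofs over erasure channels, and rule out oblivious transfer over them with an error that is negligible in the block length. Agrawal et al.\ obtain string oblivious transfer from a channel with anticorrelated erasures \cite{Ag20}, and from ordinary erasures when the receiver is computationally bounded and ideal obfuscation is available \cite{Ag21}. We borrow their use of thresholds on anticorrelated quantities. Our errors vanish with no guaranteed rate.

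A cryptographic simulation does not by itself give an equilibrium of our game, for two reasons. First, it deters cheating by having the receiver reject suspicious observations. Under Gaussian noise no observation is off the equilibrium path, so Bayes' rule dictates the response to suspicious ones too. Second, secrecy requires randomization, and the transmitter randomizes only among waveforms that are exactly optimal. Sections~\ref{sec:inc} and~\ref{sec:gauss} overcome these two obstacles.

The standard tools we use are limits of experiments \cite{LeCam}, replicated secret sharing \cite{ISN,Maurer}, consistency checks between views \cite{IKOS}, and the tribes function \cite{BL}.

\subsection{Two Motivating Setups}

\subsubsection{Tentative and Firm Decisions}\label{sec:ex1}
Both players regard two hypotheses as equally likely. The receiver may abstain at cost $2$. He may name a hypothesis tentatively, at cost $1$ if right and $4$ if wrong, or firmly, at cost $0$ if right and $8$ if wrong. The transmitter pays $0$ for a correct tentative decision and $1$ otherwise. He thus wants to inform the receiver without convincing him. A similar game appears in \cite{BLL}.

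\subsubsection{Hypothesis-Independent Transmitter Cost}\label{sec:ex2}
The cost $C^t_{ai}$ depends only on $a$, as for a seller who cares only about what is bought. Even here a mediator can strictly improve on noiseless communication \cite{CD}.

\subsection{Contributions}

\begin{enumerate}
\item For generic receiver costs and under a strict feasibility condition, we characterize the limits of exact Nash outcomes in which silence leads to the uninformed decision. If that decision is the transmitter's worst, we characterize all limits of Nash outcomes.
\item We construct codes for which Bayes' rule itself deters every deviation and the transmitter is exactly indifferent among his signals.
\end{enumerate}

Section~\ref{sec:main} states the theorem. Sections~\ref{sec:erasure}--\ref{sec:gauss} prove it, and Section~\ref{sec:concl} concludes.

\section{NASH GAME ANALYSIS}\label{sec:main}

\begin{assumption}\label{as}
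(i) For each $i$, the costs $C^r_{ai}$ are distinct. (ii) The receiver has a unique optimal decision under $\pi^r$ conditioned on any nonempty set of hypotheses. (iii) A decision that is optimal for some belief is the only optimal decision for some belief.
\end{assumption}

For fixed $\pi^r$, this excludes only a null set of receiver cost matrices. Let $a_*$ be the \emph{uninformed decision}, the one optimal under $\pi^r$. Define the transmitter's \emph{gain} by
\begin{align*}
u_i(a)=C^t_{a_*i}-C^t_{ai},
\end{align*}
rescaled so that $\max_a|u_i(a)|=1$ unless $u_i=0$. Extend it linearly to laws on decisions. Hypotheses $i,j$ are \emph{alike} if $u_i=u_j$. Put
\begin{align*}
\cK_+=\{K\in\cK:\ u_i(K_i)\ge0\ \text{ for all } i\}.
\end{align*}
Call $K\in\cK$ \emph{strict} if
\begin{itemize}
\item each decision that it uses is the only optimal one under the corresponding posterior of the receiver;
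\item $u_i(K_i)>u_i(K_j)$ whenever $i,j$ are not alike; and
\item $u_i(K_i)>0$ for all $i$.
\end{itemize}
Distances $\|\cdot\|$ between laws are in total variation, and kernels are compared row by row.

\begin{thm}\label{thm:main}
Fix $P,\sigma>0$. Let Assumption~\ref{as} hold, and let $\cK$ contain a strict element. The following are equivalent for a kernel $K$.
\begin{enumerate}
\item $K\in\cK_+$.
\item For every $\epsilon>0$ and all large $T$, there is a Nash equilibrium whose outcome is within $\epsilon$ of $K$ and in which the zero waveform leads to $a_*$ with probability at least $1-\epsilon$.
\end{enumerate}
These equilibria can be chosen with finitely many waveforms and a deterministic receiver. In particular, if $u_i\ge0$ for all $i$, the closure of the set of Nash outcomes over all durations is $\cK$.
\end{thm}

\begin{remark}
The proof uses continuous time to tune the lengths of time slots, and the peak limit to prevent transfers of energy between slots. It gives no useful bound on $T$. A strict element requires at least three decisions, so the theorem concerns games beyond the two-decision case of \cite{SGY18}.
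\end{remark}

Statement 2) implies 1), since the zero waveform secures a gain of at least $-\epsilon$.

For the converse it suffices to treat strict $K$. To see this, let $K^\circ$ be strict. For each decision $a$ that is optimal for some belief, choose a belief $b_a$ under which it is uniquely optimal, and put $b_a=0$ for the other decisions. For small $\zeta>0$, set
\begin{align*}
K^1(a|i)=\lambda_iK^\circ(a|i)+\zeta\, b_a(i)/\pi^r_i+\kappa_i\one\{a=a_*\}.
\end{align*}
Here $\lambda_i$ is fixed by $u_i(K^1_i)=u_i(K^\circ_i)/2$, and $\kappa_i$ by normalization. Both tend to $1/2$ as $\zeta\to0$. Hence $K^1$ is strict for small $\zeta$, and it uses every decision that is ever optimal. Every proper mixture of $K^1$ with an element of $\cK_+$ is then strict.

\subsection{Motivating Examples}
\begin{enumerate}
\item \textit{Tentative and Firm Decisions}: In Section~\ref{sec:ex1}, a tentative decision is optimal when its posterior probability of being right lies in $[2/3,4/5]$. So the transmitter's risk is at least $1/5$, even with commitment.

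With noiseless messages his equilibrium risk is at least $1/2$. Indeed, suppose that a message sent in equilibrium can lead to the tentative decision for one hypothesis. It is then also sent under the other hypothesis, where it costs $1$.

Assumption~\ref{as} holds, and recommending tentative decisions that are right with probability $3/4$ is strict. With probability $4/5$ the kernel is still in $\cK_+$. Thus Nash risks over the Gaussian channel approach the commitment value $1/5$.

\item \textit{Hypothesis-Independent Transmitter Cost}: In Section~\ref{sec:ex2}, all hypotheses are alike and receive the same gain by \eqref{eq:ic}. The transmitter's best element of $\cK$ therefore lies in $\cK_+$. Under the hypotheses of Theorem~\ref{thm:main}, the infimum of his Nash risks equals his risk under optimal mediation.
\end{enumerate}

\section{ERASURE CHANNEL ANALYSIS}\label{sec:erasure}

We first produce the required posteriors from independent erasures, ignoring incentives. They must be correct for every realization of the encoder's randomness, since the transmitter will later be free to choose it. Throughout, $\Phi$ and $\varphi$ are the standard normal distribution function and density, and $Z,Z_1,Z_2,\dots$ are independent standard normal variables.

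The \emph{likelihood vector} of a channel with finitely many inputs is the posterior under the uniform prior. An \emph{encoder} assigns to each input $v$ of a channel $V$ a finitely supported law $\nu_v$ on the inputs of another channel. We call $V$ a \emph{limit} of channels $W_n$ if there are encoders $\nu^n$ with the following property. For every $v$ and every sequence $x_n\in\operatorname{supp}\nu^n_v$, the likelihood vector of the encoded channel, evaluated at the output of $W_n$ on input $x_n$, converges in law to that of $V$ on input $v$.

An \emph{erasure channel} takes a string over a finite alphabet and erases its letters independently with probability $1/2$. A channel is \emph{attainable} if each of its restrictions to finitely many inputs is a limit of erasure channels. Products and limits of attainable channels are attainable. This follows by a diagonal argument, because taking products and applying a fixed encoder act continuously on likelihood vectors.

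\begin{prop}\label{prop:att}
Every channel with finite input and output sets is attainable.
\end{prop}

We begin with a known fact about critical sums of exponentials; see \cite{BKL}.

\begin{lem}\label{lem:rem}
Let $M\to\infty$, $t=\sqrt{2\ln M}$ and $\alpha-t\to v\in\mathbb{R}$. Then
\begin{align}
M^{-1}e^{\alpha y-\alpha^2/2}=e^{\alpha(y-t)-(\alpha-t)^2/2},\label{eq:term}
\end{align}
and $M^{-1}\sum_{j\le M}e^{\alpha Z_j-\alpha^2/2}\to\Phi(-v)$ in probability.
\end{lem}
\begin{proof}
The identity follows from $M=e^{t^2/2}$. We have $\Pr(\max_jZ_j>t)\le1/t$. The sum of the terms with $Z_j\le t$ has mean $\Phi(t-\alpha)$. By \eqref{eq:term}, its variance is at most $\E[e^{\alpha X}\one\{X\le0\}]$ with $X=\alpha-t+Z$, which tends to zero.
\end{proof}

Consider a channel whose output is a vector of real \emph{levels}. A \emph{lock} consists of one level and a fixed threshold. It carries an additional input message from a finite set, which is revealed exactly when the level exceeds the threshold. The channel is \emph{lockable} if it is attainable with any finite list of locks added.

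\begin{lem}\label{lem:mono}
Take finitely many uses of a lockable channel, and finitely many continuous nondecreasing functions $\psi_l$ of all their levels. The channel that outputs the levels, and reveals a message $m_l$ exactly when $\psi_l>0$, is attainable.
\end{lem}
\begin{proof}
The set $\{\psi_l>0\}$ is a countable union of open upper orthants. Keep finitely many. For each one, split $m_l$ into fresh uniform additive shares, one for each defining inequality, and lock each share with that inequality. The revealed shares determine $m_l$ on the retained union and are independent of it elsewhere. The likelihood vector is thus correct outside an event whose probability vanishes as more orthants are kept.
\end{proof}

For $r>0$, let $H_r$ be the following channel. Its input is $s\in\mathbb{R}^\ell$. It draws independent $Y\sim\mathcal{N}(s,I)$ and $\xi\sim\mathcal{N}(0,r)$, and its levels are $\xi\pm Y_j$, $j\le\ell$. Call $r$ \emph{good} if $H_r$ is lockable for every $\ell$. A small good $r$ allows messages to be locked under nearly complementary events.

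\begin{lem}\label{lem:agg}
For a lockable channel, let $P_0$ be the output law of one input, and $P_1$ a finite mixture of the laws of other inputs. Let $A,B\in L^2(P_0)$ be continuous nondecreasing functions of the levels. Suppose that $D=A-B$ is bounded and that
\begin{align*}
dP_1/dP_0=1-c\,(D-\E_0D),\qquad c>0 .
\end{align*}
Then $r=\Var_0(A+B)/\Var_0D$ is good, provided both variances are positive.
\end{lem}
\begin{proof}
Normalize so that $\E_0A=\E_0B=0$ and $\Var_0D=1$. Then $\E_1D=-c$. Fix finitely many inputs of $H_r$, and take $\beta$ larger than their $\ell^1$ norms. Let $h_1,\dots,h_n$ run through $\{\pm1\}^\ell$ equally often.

To encode $s$, choose the inputs of $n$ uses independently. At use $k$, draw from the mixture defining $P_1$ with probability
\begin{align*}
\lambda_k=(\beta-\langle s,h_k\rangle)/(c\sqrt n),
\end{align*}
and otherwise use the input of $P_0$. Then condition on the following \emph{typical} event: for each sign vector and each component of $P_1$, the number of uses with that vector and component is within $n^{0.4}$ of its mean. These counts have mean and variance $O(\sqrt n)$. Put
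\begin{align*}
Y^n&=n^{-1/2}\textstyle\sum_kh_kD_k,\\
\xi^n&=n^{-1/2}\textstyle\sum_k(A_k+B_k)-(\beta/c)\,\E_1(A+B).
\end{align*}
Each $\xi^n\pm Y^n_j$ is a constant plus a nonnegative combination of the $A_k$ and $B_k$. By Lemma~\ref{lem:mono}, the locks of $H_r$ can be placed on these quantities.

Fix any typical input sequence. The mean of $(Y^n,\xi^n)$ is $(s,0)+O(n^{-0.1})$. All but $O(\sqrt n)$ outputs have law $P_0$, and $\sum h_k=0$, $\sum h_kh_k^{\mathsf T}=nI$. By the central limit theorem, $(Y^n,\xi^n)$ converges in law to the pair $(Y,\xi)$ of $H_r$.

Without the conditioning, an input $s'$ has likelihood $\prod_k\big(1-(\beta-\langle s',h_k\rangle)D_k/\sqrt n\big)$ relative to $P_0^n$. Expanding the logarithm shows that, up to a factor independent of $s'$, this is
\begin{align*}
\exp\big(\langle s',Y^n\rangle-|s'|^2/2+o_P(1)\big).
\end{align*}
The conditioning multiplies it by the ratio of the posterior to the prior probability of the typical event for $s'$.

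This ratio tends to one in probability. Given $s'$ and the outputs, the inputs are independent. The prior probability of a component at use $k$ is multiplied by $1+O(n^{-1/2})$ and by the density of that component relative to $P_0$. This density is bounded and has $P_0$-mean one. So each count has posterior mean within $O_P(1)$ of its prior mean, and posterior variance $O(\sqrt n)$.

The locks contribute the indicator that the opened messages agree. Their boundaries have limiting probability zero, so the likelihood vector converges in law to that of the locked $H_r$.
\end{proof}

\begin{lem}\label{lem:small}
There are arbitrarily small good numbers.
\end{lem}
\begin{proof}
\emph{Step 1: the number $1$ is good.} Consider the channel whose single level $\chi$ is a fair bit on one input and is $0$ on the other. To lock a message under $\{\chi=1\}$, use an erasure channel of length $n$. For the first input, put the message in one uniformly chosen position and a dummy letter elsewhere. For the second, send only dummy letters. If no message is seen, the likelihood ratio of the two inputs is the fraction of erasures, which tends to $1/2$ as required. Locks that are always open are obtained by repetition. So the channel is lockable, and Lemma~\ref{lem:agg} applies with $A=\chi$, $B=0$.

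\emph{Step 2: an additional level.} Let $r$ be good. Define a channel $G_r$ with input $v\in[-\infty,\infty)$ as follows. Draw $f=(v+Z)_+$ and an independent $\xi\sim\mathcal{N}(0,r)$. The levels are
\begin{align*}
\xi+f,\qquad\xi-f,\qquad\chi=\one\{f>0\}.
\end{align*}
We claim that $G_r$ is lockable. Merge the messages locked under $\{\chi=1\}$ into one message $m$. Use $H_r$ with a class of $M$ coordinates for each value of $m$, and put $t=\sqrt{2\ln M}$. Send $t+v$ in a uniformly chosen coordinate $j_0$ of class $m$, and zero elsewhere. If $v=-\infty$, send zero everywhere.

Let $\hat f=(\max_jY_j-t)_+$. The functions
\begin{align*}
\xi+\hat f&=\max\{\xi,\ \textstyle\max_j(\xi+Y_j)-t\},\\
\xi-\hat f&=\min\{\xi,\ \textstyle\min_j(\xi-Y_j)+t\}
\end{align*}
are nondecreasing in the levels of $H_r$, since $\xi$ is an average of two levels. Place the remaining locks on them by Lemma~\ref{lem:mono}.

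Put $X=Y_{j_0}-t\sim\mathcal{N}(v,1)$, or $X=-\infty$ if $v=-\infty$. With probability tending to one, $\hat f=X_+$. By Lemma~\ref{lem:rem}, the likelihood of $(v',m')$ relative to the zero signal is
\begin{align*}
\Phi(-v')+o_P(1)+\one\{m'=m\}\,e^{tX}e^{v'X-v'^2/2},
\end{align*}
where the last term is absent if $v$ or $v'$ is $-\infty$. After normalization, this converges to the likelihood vector of the locked $G_r$, both on $\{X<0\}$ and on $\{X>0\}$. This proves the claim.

\emph{Step 3: reducing $r$.} Fix $r_0>0$, and put $L=1+1/r_0$ and $\delta=\Phi(-L)$. Let $r\ge r_0$ be good, and let $P_0$ be the law of $G_r$ on input $L$.

The law on input $L-\tau$ has a density relative to $P_0$. Up to a common factor, it equals $e^{-\tau f}$ on $\{f>0\}$ and
\begin{align*}
\frac{\Phi(\tau-L)}{\delta\,e^{\tau L-\tau^2/2}}=1+\tau\Big(\frac{\varphi(L)}{\delta}-L\Big)+O(\tau^2)
\end{align*}
on $\{f=0\}$. Since $\varphi(L)/\delta-L<1/L<1$, this value is below $1+\tau$ for small $\tau>0$. Mixing in the input $-\infty$ raises it to exactly $1+\tau$. The resulting law $P_1$ has density proportional to
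\begin{align*}
1+\tau-\tau\big(g(f)+\chi\big),\qquad g(y)=(1-e^{-\tau y_+})/\tau .
\end{align*}
Take $A=(\xi+g(f))/2+\chi$ and $B=(\xi-g(f))/2$. These are nondecreasing in the levels because $g$ is $1$-Lipschitz. Also $\Var_0(A+B)\le r+\delta$.

As $\tau\to0$, $\Var_0(A-B)\to\Var_0(f+\chi)$. We have
\begin{align*}
\Var_0f&\ge\Cov_0(f,Z)^2=(1-\delta)^2>1-2\delta,\\
\Cov_0(f,\chi)&=\delta\,\E_0f\ge\delta L .
\end{align*}
So $\Var_0(A-B)\ge1+2\delta/r_0$ for small $\tau$. Lemma~\ref{lem:agg} gives a good number at most
\begin{align*}
\frac{r+\delta}{1+2\delta/r_0}\le r\,\frac{1+\delta/r_0}{1+2\delta/r_0}.
\end{align*}
Finitely many repetitions give a good number below $r_0$.
\end{proof}

\emph{Proof of Proposition~\ref{prop:att}:} By taking limits, we may assume that the transition probabilities $K(a|i)$ are multiples of $2^{-\ell}$. Use $H_r$ with input zero. For each $h\in\{\pm1\}^\ell$, lock a message under $\{\min_j(\xi+h_jY_j)>0\}$. On input $i$, fill these locks with outputs in the proportions $K(\cdot|i)$, in uniformly random order. Let $r\to0$ through good numbers. With probability tending to one, only the lock $h=\operatorname{sgn}Y$ opens. For every filling its content $a$ has law $K_i$, and the likelihood vector is then proportional to $K(a|\cdot)$. \hfill$\blacksquare$

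\section{INCENTIVE ANALYSIS}\label{sec:inc}

Fix a strict $K$. Choose $\Delta>0$ such that $u_i(K_i)\ge\Delta$ for all $i$, and $u_i(K_i)\ge u_i(K_j)+\Delta$ whenever $i,j$ are not alike. For alike $i,j$, \eqref{eq:ic} gives $u_i(K_i)=u_i(K_j)$. Fix $0<\epsilon\le\Delta/8$.

\subsection{Labels with Adjustable Gains}

The transmitter will draw a \emph{label} $x$. Each label gets a continuous parameter $\rho_x$, the probability that it is disclosed.

\begin{lem}\label{lem:labels}
There exist $\eta\in(0,1/2)$, disjoint finite sets $\cX_i$ with union $\cX$, a positive probability vector $\nu$ on each $\cX_i$, functions $g_j$ on $\cX$ indexed by a finite set $\cJ\supset\cX$, and numbers $V_i$ that agree for alike hypotheses, with the following properties.

(a) The functions $g_j$ together determine $x$. If $x\in\cX_i$ has prior $\pi^r_i\nu(x)$, a receiver who learns $(g_j(x))_{j\in\Lambda}$ has a unique optimal decision $a(x,\Lambda)$, for every $\Lambda\subset\cJ$.

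(b) For $\rho\in\cR=[\eta/2,2\eta]^{\cX}$, put $\rho_j=1/2$ when $j\notin\cX$. Let $\Lambda$ contain each $j$ independently with probability $\rho_j$, and let $Q^\rho_x$ be the law of $a(x,\Lambda)$. Then $\|Q^\rho_x-K_i\|<\epsilon$ for all $x\in\cX_i$.

(c) For $x\in\cX_i$, the function $u_i(Q^\rho_x)-V_i$ is positive on one of the faces $\rho_x=\eta/2$, $\rho_x=2\eta$ of $\cR$ and negative on the other.
\end{lem}
\begin{proof}
Let $a_i$ be the optimal decision when $\mathcal{H}_i$ is known. Put $V_i=(1-\sqrt\eta)u_i(K_i)$. For all small $\eta$, $V_i\ne u_i(a_i)$. Let $K'_i$ be the mixture of $K_i$ with the point mass at $a_*$, with weight $\lambda_i$ on the latter, chosen so that
\begin{align*}
(1-\eta)\,u_i(K'_i)+\eta\,u_i(a_i)=V_i .
\end{align*}
Then $\lambda_i=\sqrt\eta+O(\eta)$. As $\eta\to0$, the posterior of each decision used by $K'$ tends to its posterior under $K$, or to $\pi^r$ if it is $a_*$ and $K$ does not use it. So there is a $\gamma>0$, independent of small $\eta$, such that each of these decisions is uniquely optimal within distance $\gamma$ of its posterior under $K'$. Fix $\eta<\gamma/6$ so small that $\lambda_i+2\eta<\epsilon$.

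Apply Proposition~\ref{prop:att} to $K'$. A label in $\cX_i$ consists of $i$, a string drawn by the encoder for $i$, and an independent uniform index in $\{1,\dots,n\}$. The functions $g_j$ are the letters of the string and, for each $x'\in\cX$, the indicator $g_{x'}(x)=\one\{x=x'\}$.

Fix a true label $x\in\cX_i$. If its indicator is revealed, the decision is $a_i$. Otherwise the revealed indicators exclude other labels independently, each with probability at most $2\eta$. Given the revealed letters, every label has posterior mass at most $1/n$. By Chebyshev's inequality, the excluded mass exceeds $3\eta<\gamma/2$ with probability at most $1/(n\eta^2)$. Hence, for an accurate enough encoder and large $n$, the law $Q^\rho_x$ is arbitrarily close to
\begin{align*}
(1-\rho_x)K'_i+\rho_x\one\{\cdot=a_i\},
\end{align*}
uniformly in $x$ and $\rho$. This law has gain $V_i+(\rho_x-\eta)(u_i(a_i)-u_i(K'_i))$, and the last factor is nonzero. This gives (b) and (c), however ties are broken.

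The estimates survive a small perturbation of $\nu$. In (a), the receiver learns that $x$ lies in some subset of $\cX$. If the subset is a union of sets $\cX_i$, Assumption~\ref{as}(ii) applies. Otherwise a tie is a nontrivial affine condition on $\nu$, by Assumption~\ref{as}(i). A generic perturbation avoids these finitely many conditions.
\end{proof}

We say that a label \emph{suits} $i$ if it lies in $\cX_j$ for some $j$ alike to $i$.

\subsection{Deterring Omissions}

The label will be spread over $q$ \emph{boxes}. Box $b$ is received with probability $p_b$, independently of the others, and $O$ denotes the received set. We now specify what a set of boxes should reveal.

Let $p=1/20$, $m=20^k$ and $q=\lceil m^{4/3}\rceil$, with $k$ large. For each $j\in\cJ$, reserve $m$ \emph{tribes} of $k$ boxes, all disjoint. Give their boxes the reception probability $p_b$ determined by
\begin{align*}
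1-(1-p_b^k)^m=\rho_j .
\end{align*}
The tribes occupy $o(q)$ boxes. Give the other boxes a common probability such that $\sum_bp_b=pq$. Each $p_b$ is continuous in $\rho$ and tends to $p$ uniformly as $k\to\infty$. For tribe boxes, $p_b^k=O(1/m)$.

For a set $S$ of boxes, let $\Lambda_0(S)$ consist of the indices $j$ having a tribe inside $S$. For a large constant $z$, put
\begin{align*}
\omega=\sqrt{qp(1-p)},\quad\theta=\lfloor pq-z\omega\rfloor,\quad d=\lfloor q/10\rfloor,
\end{align*}
and define the increasing set function
\begin{align*}
\Lambda(S)=\begin{cases}\emptyset,&|S|<\theta,\\ \Lambda_0(S),&\theta\le|S|\le d,\\ \cJ,&|S|>d.\end{cases}
\end{align*}
It does not depend on $\rho$. The gain from using label $x$ and omitting the boxes in $\Omega$ is
\begin{align*}
U_i(x,\Omega)=\E\,u_i\big(a(x,\Lambda(O\setminus\Omega))\big).
\end{align*}
Let $U_i^*$ be the maximum of $U_i(x,\emptyset)$ over the labels that suit $i$. Below, $\kappa$ denotes positive constants independent of $k$ and $\rho$.

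\begin{lem}\label{lem:omit}
If $z$ and then $k$ are large enough, the law of $a(x,\Lambda(O))$ has properties (b) and (c) of Lemma~\ref{lem:labels}. Moreover, for all $\rho\in\cR$, we have $U_i^*\ge3\Delta/4$ and:

(a) if $x$ suits $i$ and $\Omega\ne\emptyset$, then $U_i(x,\Omega)\le U_i(x,\emptyset)-\kappa/\sqrt q$;

(b) if $x$ does not suit $i$, then $U_i(x,\Omega)\le U_i^*-\kappa/\sqrt q$ for all $\Omega$.
\end{lem}
\begin{proof}
The event $|O|\ge d$ has exponentially small probability and can be ignored. Fix a constant $C$. Let $|\Omega|\le C\sqrt q$, $S=O\setminus\Omega$ and $z_\Omega=z-p|\Omega|/\omega$.

The sets $\Lambda_0(S)$ and $\Lambda_0(O)$ differ with probability $O(|\Omega|/m)=o(1)$, and $\Lambda_0(O)$ has the law in Lemma~\ref{lem:labels}(b). The number of tribe boxes in $S$ has standard deviation $o(\omega)$. Condition on these boxes, and apply the central and local limit theorems to the binomial count of the others. For every function $\psi$ on the subsets of $\cJ$, uniformly in $\Omega$ and $\rho$,
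\begin{align}
&\E[\one\{|S|\ge\theta\}\psi(\Lambda_0(S))]\nonumber\\
&\qquad=\Phi(z_\Omega)\,\E\psi(\Lambda_0(O))+o(1),\label{eq:clt}\\
&\omega\,\E[\one\{|S|=\theta-1\}\psi(\Lambda_0(S))]\nonumber\\
&\qquad=\varphi(z_\Omega)\,\E\psi(\Lambda_0(O))+o(1).\label{eq:llt}
\end{align}
The strict inequalities of Lemma~\ref{lem:labels} hold with a uniform margin, by compactness. So \eqref{eq:clt} with $\Omega=\emptyset$ proves the first assertion. In particular, $U_i(x,\emptyset)\ge u_i(K_i)-\Delta/4$ if $x$ suits $i$.

Choose $C$ so that $\Pr(|O\setminus\Omega|\ge\theta)\le\Delta/2$ whenever $|\Omega|>C\sqrt q$. Since $u_i(a_*)=0$, such $\Omega$ satisfy
\begin{align*}
U_i(x,\Omega)\le u_i(K_i)-\Delta/2 .
\end{align*}
By \eqref{eq:clt}, this bound also holds for smaller $\Omega$ if $x$ does not suit $i$. This proves (b), and (a) for large $\Omega$.

Finally, let $x$ suit $i$, $b\in\Omega$ and $|\Omega|\le C\sqrt q$. Put $\psi=u_i(a(x,\cdot))$. Adding $b$ to $S$ changes $\Lambda_0(S)$ with probability $O(1/m)$. Hence
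\begin{align*}
&U_i(x,\Omega\setminus\{b\})-U_i(x,\Omega)\\
&\quad=p_b\,\E[\one\{|S|=\theta-1\}\psi(\Lambda_0(S))]+O(q^{-3/4}).
\end{align*}
This is at least $\kappa/\sqrt q$ by \eqref{eq:llt}, because $z_\Omega$ is bounded and $u_i(Q^\rho_x)\ge3\Delta/4$. Removing the elements of $\Omega$ one at a time proves (a).
\end{proof}

\subsection{A Symmetric Code}

We now fill the boxes. All variables below lie in vector spaces over $\mathbb{F}_2$. Regard the values of $g_j$ as binary vectors, identify $x$ with its unit vector in $\mathbb{F}_2^{\cX}$, and extend $g_j$ linearly. Define the bilinear map
\begin{align*}
\Gamma(e,e')=\Big((e_xe'_{x'})_{x\ne x'},\ \textstyle\sum_xe_x\sum_xe'_x\Big).
\end{align*}
A vector $e$ is a unit vector exactly when $\Gamma(e,e)=(0,1)$.

Let $F,F'$ range over the sets of $d$ boxes, and fix one such set $F_1$. There are three kinds of variables:
\begin{itemize}
\item a share $e^F\in\mathbb{F}_2^{\cX}$ for each $F$;
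\item a variable $h_E$ for each edge $E$ of the complete graph whose vertices are the ordered pairs $(F,F')$;
\item a variable $y_{j,R,b,F}$ for each set $R$ of boxes, $j\in\Lambda(R)$, $b\in R$ and $F$.
\end{itemize}
A \emph{codeword} is a solution of all the equations
\begin{align}
\Gamma(e^F,e^{F'})+\!\!\sum_{E\ni(F,F')}\!\!h_E&=(0,\one\{F=F'=F_1\}),\label{eq:quad}\\
\sum_{b\in R}y_{j,R,b,F}&=g_j(e^F).\label{eq:lin}
\end{align}
Summing \eqref{eq:quad} shows that $\sum_Fe^F$ is a label $x$. Conversely, any shares whose sum is a label extend to a codeword, because the graph is connected. Let $\cC_x$ be the set of codewords with label $x$.

Each box outside $F\cup F'$ holds all the variables of \eqref{eq:quad}. Each box outside $F$ holds all the variables of \eqref{eq:lin}. Box $b$ also holds every $y_{j,R,b,F}$. Thus each equation and each variable is held by at least $q-2d$ boxes. The \emph{symbol} $c_b$ of a codeword $c$ is the list of values held by box $b$. The alphabet of the box consists of the symbols that occur in codewords.

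\begin{lem}\label{lem:code}
(a) The laws of $c_S=(c_b)_{b\in S}$ under the uniform distributions on $\cC_x$ and $\cC_{x'}$ coincide if $g_j(x)=g_j(x')$ for all $j\in\Lambda(S)$. Otherwise their supports are disjoint.

(b) For any $c,c'\in\cC_x$, there are permutations of the individual box alphabets that together preserve every $\cC_{x'}$ and take $c$ to $c'$.
\end{lem}
\begin{proof}
(a) If $j\in\Lambda(S)$, summing \eqref{eq:lin} over $F$ with $R=S$ recovers $g_j(x)$ from $c_S$. This gives disjointness.

Suppose that $x\ne x'$ agree on $\Lambda(S)$. Then $|S|\le d$, so some $F_0$ contains $S$. Add $x+x'$ to $e^{F_0}$. This disturbs \eqref{eq:quad} only at pairs involving $F_0$, and the defects sum to zero. Repair them by adding the defect of each such pair other than $(F_0,F_0)$ to the edge joining it to $(F_0,F_0)$. An equation \eqref{eq:lin} is disturbed only if $F=F_0$ and $j\notin\Lambda(S)$. In that case $R\not\subset S$, and we repair it through $y_{j,R,b,F_0}$ for a fixed $b\in R\setminus S$. No box in $S$ holds a changed variable. The map is injective, and the same construction applies with $x,x'$ exchanged. It is therefore a bijection $\cC_x\to\cC_{x'}$ preserving $c_S$.

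(b) Let $\delta^F$ be the difference between the shares of $c$ and $c'$, so that $\sum_F\delta^F=0$. Transform an arbitrary codeword, with shares $e^F$, as follows.
\begin{itemize}
\item For $F\ne F_1$ and all $F'$, add $\Gamma(\delta^F,e^{F'})$ to the edge joining $(F,F')$ and $(F_1,F')$.
\item For $F'\ne F_1$ and all $F$, add $\Gamma(e^F+\delta^F,\delta^{F'})$ to the edge joining $(F,F')$ and $(F,F_1)$.
\item Add $\delta^F$ to $e^F$, and add $g_j(\delta^F)$ to one fixed summand of each equation \eqref{eq:lin}.
\end{itemize}
Since $\sum_F\delta^F=0$, the edge sum at every vertex $(F,F')$ changes by $\Gamma(\delta^F,e^{F'})+\Gamma(e^F+\delta^F,\delta^{F'})$. This equals the change in $\Gamma(e^F,e^{F'})$, so all equations and labels are preserved. A box holding a changed edge also holds the share used to change it. Hence the map acts invertibly on each box separately.

The image of $c$ has the same shares as $c'$. Their difference solves the homogeneous linear equations in $h$ and $y$, and translation by it completes the map.
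\end{proof}

Draw $x\in\cX_i$ with probability $\pi^r_i\nu(x)$, and then $c$ uniformly from $\cC_x$. By part (a), a receiver who learns $c_S$ has the unique optimal decision $a(x,\Lambda(S))$.

\subsection{Deterring False Symbols}

The next model will turn out to describe a Bayesian receiver facing an arbitrary waveform. Put $v_b=\Phi^{-1}(p_b)$. The transmitter chooses for each box a symbol $w_b$ and a strength $v'_b\in[-\infty,v_b]$. The box gets the score $X_b=v'_b+Z_b$.

Call $S$ \emph{consistent} if $w_S$ extends to a codeword. Let $S^*$ be the consistent set of largest total score. It is almost surely unique and is contained in $O'=\{b:X_b>0\}$. The receiver takes the optimal decision given $c_{S^*}=w_{S^*}$. Let $J_i^\infty(w,v')$ be the expected gain.

If $w\in\cC_x$, then $S^*=O'$, and
\begin{align}
J_i^\infty(w,v')=\E\,U_i(x,\tilde\Omega),\label{eq:mix}
\end{align}
where $\tilde\Omega$ contains each $b$ independently with probability $1-\Phi(v'_b)/p_b$.

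\begin{lem}\label{lem:false}
For large $k$ and all $\rho\in\cR$, we have $J_i^\infty(w,v')<U_i^*$ unless $v'=v$ and $w$ is a codeword whose label suits $i$.
\end{lem}
\begin{proof}
For codewords, use \eqref{eq:mix} and Lemma~\ref{lem:omit}. Let $w$ be any other word. In this proof, ``with high probability'' means with probability at least $1-e^{-\kappa q}$. Each such statement follows from Chernoff bounds.

Put $\mu=\E(\Phi^{-1}(p)+Z)_+$, and define $v^-$ by $\E(v^-+Z)_+=\mu/2$. Call box $b$ \emph{weak} if $v'_b<v^-$. Two boxes \emph{conflict} if their symbols disagree on a common variable.

If at least $q/100$ boxes are weak, then $\E|O'|\le(p-\kappa)q$, so $|S^*|<\theta$ with high probability. The same conclusion holds if there are at least $q/100$ disjoint conflicting pairs of boxes that are not weak. Indeed, a fixed positive fraction of these pairs lies in $O'$ with high probability, and $S^*$ omits a box from each. In both cases $J_i^\infty\le e^{-\kappa q}<U_i^*$.

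Otherwise, remove the weak boxes and a maximal family of disjoint conflicting pairs among the rest. This leaves a set $H$ of at least $0.97q$ boxes with no conflicts. Every equation is held by a box in $H$, so their symbols define a codeword $c$. Let $x$ be its label, and let $\Omega=\{b:w_b\ne c_b\}\ne\emptyset$.

A box $b\in\Omega$ has a wrong value for some variable, and so conflicts with all but at most $2d$ boxes of $H$. Every consistent set containing $b$ thus lies in a fixed set of at most $0.23q$ boxes. With high probability, the positive scores in each of these at most $q$ sets sum to less than $0.3\mu q$, whereas the consistent set $H\cap O'$ scores more than $0.4\mu q$. On this event $S^*$ avoids $\Omega$, so $S^*=O'\setminus\Omega$. By Lemma~\ref{lem:omit},
\begin{align*}
J_i^\infty(w,v')&\le\E\,U_i(x,\Omega\cup\tilde\Omega)+2e^{-\kappa q}\\
&\le U_i^*-\kappa/\sqrt q+2e^{-\kappa q}<U_i^*
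\end{align*}
for large $k$.
\end{proof}

\section{GAUSSIAN CHANNEL ANALYSIS}\label{sec:gauss}

Fix $z$ and $k$ as above, and hence the code. Rescale time and amplitude so that $P=\sigma=1$. For a large integer $M$ and $\rho\in\cR$, put
\begin{align*}
t=\sqrt{2\ln M},\qquad\alpha_b=t+v_b .
\end{align*}
Give box $b$ its own time slot of length $\alpha_b^2$. On that slot choose mutually orthogonal $\pm1$-valued functions, a class of $M$ for each symbol of the box.

Under $\mathcal{H}_i$, the transmitter draws $x\in\cX_i$ from $\nu$ and $c$ uniformly from $\cC_x$. In each slot $b$ he independently sends a uniformly chosen function of class $c_b$, with a uniform sign. He sends zero in any remaining time. Call these waveforms \emph{regular with label $x$}.

Project onto the chosen functions, normalized in $L^2$. An admissible waveform produces observations $Y_{bj}=s_{bj}+Z_{bj}$, and Bessel's inequality gives
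\begin{align}
\textstyle\sum_js_{bj}^2\le\alpha_b^2\quad\text{for every }b.\label{eq:balls}
\end{align}
A regular waveform has one coefficient $\pm\alpha_b$ in each slot. The likelihood of a codeword $c$ is $\prod_b\ell_b(c_b)$, where
\begin{align*}
\ell_b(c_b)=M^{-1}e^{-\alpha_b^2/2}\sum_{j\in\text{class }c_b}\cosh(\alpha_bY_{bj}).
\end{align*}
The receiver uses the Bayes rule for this policy, breaking ties in a fixed order. It is an exact best response. Let $J_i(s)$ be the expected gain against it, for any $s$ satisfying \eqref{eq:balls}.

\begin{lem}\label{lem:sym}
All regular waveforms with label $x$ have the same gain $J_i(x)$, and $J_i(x)$ is continuous in $\rho$.
\end{lem}
\begin{proof}
The posterior of the hypothesis is invariant under sign changes, permutations within classes, and the permutations of classes given by Lemma~\ref{lem:code}(b). These maps preserve the noise law, so they preserve $J_i$. They act transitively on the regular waveforms with label $x$.

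The difference between the unnormalized posterior costs of two decisions is real analytic in $(Y_{bj})$. It is not identically zero: along large multiples of a regular signal, the posterior concentrates on one hypothesis, and Assumption~\ref{as}(i) applies. Ties therefore form a null set. Continuity follows by dominated convergence.
\end{proof}

\begin{lem}\label{lem:limit}
Let $M\to\infty$ and $\rho^M\to\rho$, and let $s^M$ satisfy \eqref{eq:balls}. Suppose that in each slot $b$ a coefficient of largest modulus lies in a fixed class $w_b$, and that its modulus minus $t$ tends to $v'_b\in[-\infty,v_b]$. Then the law of the decision converges to its law in the score model for $(w,v')$. In particular, $J_i(s^M)\to J_i^\infty(w,v')$.
\end{lem}
\begin{proof}
Fix a slot, and take its largest coefficient to be nonnegative. Every other coefficient has modulus at most $\alpha_b/\sqrt2$. At most $O(t^6)$ of them exceed $t^{-2}$ in modulus. With probability tending to one, all their observations have modulus below $0.8t$. By \eqref{eq:term}, their total contribution to $\ell_b$ tends to zero, as it would under pure noise. For each smaller coefficient, $\cosh(\alpha_bY_{bj})/\cosh(\alpha_bZ_{bj})=1+O(1/t)$.

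Apply Lemma~\ref{lem:rem} to the noise and to its negative. This gives
\begin{align*}
\ell_b(c_b)=1-p_b+o_P(1)+\one\{c_b=w_b\}A_b,
\end{align*}
where $A_b$ is the term of the largest coefficient. By \eqref{eq:term}, $t^{-1}\ln A_b\to X_b=v'_b+Z_b$, with $Z_b$ the noise at that coefficient.

The code is fixed and finite. So, uniformly in $c$,
\begin{align*}
\prod_b\ell_b(c_b)=(1+o_P(1))\!\!\sum_{S:\,c_S=w_S}\ \prod_{b\in S}A_b\prod_{b\notin S}(1-p_b).
\end{align*}
Up to $o_P(1)$, the posterior is thus a mixture, over consistent $S$, of the conditional laws given $c_S=w_S$. The logarithm of the unnormalized weight of $S$, divided by $t$, tends to $\sum_{b\in S}X_b$. The mixture concentrates on $S^*$, for which the optimal decision is unique.
\end{proof}

Every sequence $(\rho^M,s^M)$ has a subsequence to which this lemma applies. We now pass from asymptotic to exact optimality.

\begin{lem}\label{lem:exact}
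For all large $M$, all $\rho\in\cR$ and all $i$, every maximizer of $J_i$ subject to \eqref{eq:balls} is regular with a label that suits $i$.
\end{lem}
\begin{proof}
Suppose not. Take a sequence of offending maximizers $s^M$, for a fixed $i$, to which Lemma~\ref{lem:limit} applies. Comparison with regular waveforms gives $J_i^\infty(w,v')\ge U_i^*$. By Lemma~\ref{lem:false}, $v'=v$ and $w\in\cC_x$ for some $x$ that suits $i$.

After sign changes, the largest coefficient in slot $b$ is therefore $\alpha_b-\zeta_b$, where $\zeta_b\ge0$ and $\bar\zeta=\sum_b\zeta_b\to0$. We have $\bar\zeta>0$, since otherwise $s^M$ would be regular with label $x$. By \eqref{eq:balls}, the vector $s'$ of the remaining coefficients satisfies $|s'|^2=O(t\bar\zeta)$.

We first remove $s'$. Let $G$ apply independent uniform signs to the remaining coordinates and permute them uniformly within classes. Replacing $s'$ by $Gs'$ does not change $J_i$. The $\chi^2$ divergence of the mixture of the laws $\mathcal{N}(Gs',I)$ from $\mathcal{N}(0,I)$ is $\E e^{\Xi}-1$, where $\Xi=\langle s',Gs'\rangle$. Here
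\begin{align*}
\E\,\Xi=0,\qquad|\Xi|\le|s'|^2,\qquad\E\,\Xi^2\le|s'|^4/(M-1).
\end{align*}
Use $e^y\le1+y+y^2e^{|y|}$, the Cauchy--Schwarz inequality and $|u_i|\le1$. Setting $s'$ to zero changes $J_i$ by at most
\begin{align}
|s'|^2e^{|s'|^2/2}/\sqrt{M-1}=o(\bar\zeta),\label{eq:resid}
\end{align}
because $M=e^{t^2/2}$.

Let $\Theta_M(\zeta)$ be the gain when $s'=0$ and the largest coefficients are $\alpha_b-\zeta_b$. It is a Gaussian average of a function bounded by one, so its second derivatives are bounded uniformly in $M$. By Lemma~\ref{lem:limit}, $\Theta_M(\zeta)\to J_i^\infty(w,v-\zeta)$ for each fixed $\zeta\ge0$. Hence the partial derivatives at zero converge. By \eqref{eq:mix} and Lemma~\ref{lem:omit}(a), their limits are
\begin{align*}
-\frac{\varphi(v_b)}{p_b}\big(U_i(x,\emptyset)-U_i(x,\{b\})\big)<0 .
\end{align*}
With \eqref{eq:resid}, this gives $J_i(s^M)\le\Theta_M(0)-\kappa'\bar\zeta+o(\bar\zeta)$ for some $\kappa'>0$. Since $\Theta_M(0)=J_i(x)$, this contradicts maximality.
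\end{proof}

\emph{Proof of Theorem~\ref{thm:main}:} By Lemma~\ref{lem:limit} and compactness, the law of the decision under a regular waveform with label $x$ converges to the law of $a(x,\Lambda(O))$, uniformly in $\rho$. Under the zero waveform $S^*=\emptyset$, so the decision is $a_*$ with probability tending to one, also uniformly. Fix $M$ so large that this probability is at least $1-\epsilon$, that Lemma~\ref{lem:exact} applies, and that the actual decision laws have properties (b) and (c) of Lemma~\ref{lem:labels}.

The Poincar\'e--Miranda theorem \cite{Kulpa} states that a continuous map from an $n$-dimensional cube to $\mathbb{R}^n$ has a zero if each component has opposite signs on the corresponding pair of opposite faces. By Lemma~\ref{lem:sym} and property (c), it applies to the components $J_i(x)-V_i$, $x\in\cX_i$. So there is a $\rho\in\cR$ with
\begin{align*}
J_i(x)=V_i\quad\text{for all $i$ and all }x\in\cX_i .
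\end{align*}
Alike hypotheses have the same $J_i$ and $V_i$. Hence every label that suits $i$ has gain $V_i$. The continuous function $J_i$ attains its maximum subject to \eqref{eq:balls}, and by Lemma~\ref{lem:exact} this maximum is $V_i$.

Every waveform used under $\mathcal{H}_i$ is therefore optimal among all admissible waveforms. The receiver uses a Bayes rule, so the policies form a Nash equilibrium for every $T\ge\sum_b\alpha_b^2$. By property (b), its outcome is within $\epsilon$ of $K$. Together with the reduction in Section~\ref{sec:main}, this proves that 1) implies 2). If $u_i\ge0$ for all $i$, then $\cK_+=\cK$, which gives the last assertion. \hfill$\blacksquare$

\section{CONCLUSION}\label{sec:concl}

For generic receiver costs, and when a strict communication equilibrium exists, one peak-limited transmission through white Gaussian noise can replace a mediator for every outcome that the transmitter weakly prefers, under each hypothesis, to the uninformed decision. The outcome is approximated, and the equilibrium conditions hold exactly. Optimizing either player's risk over these limit outcomes is a linear program.

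We have not determined which elements of $\cK\setminus\cK_+$ are limits of Nash outcomes. The corresponding questions for a total energy constraint, for hypothesis-dependent power limits and for discrete time are also left open, as is the duration needed for a given accuracy.

\end{document}
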